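# Optimal Berry–Esseen bounds for a smooth wavelet estimator in fixed design regression with ANA errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the wavelet estimator at resolution $2^m$ in the model $Y_{ni}=g(t_{ni})+\varepsilon_i$ with a quasi-uniform design. The errors are asymptotically negatively associated (ANA), with bounded moments of order $2+\delta$, $0<\delta\le1$, and uniformly nondegenerate covariance matrices. Suppose that the scaling function is compactly supported with Hölder smoothness $\kappa\ge1/2$, and that the dependence coefficients are $O(r^{-a})$ with $1/a+1/(2\kappa+1)<1/\delta$. We prove the Berry–Esseen bound $O((2^m/n)^{\delta/2})$, which is the order for independent errors. For orthonormal scaling functions of this smoothness whose kernel changes sign, we determine the exact worst-case exponent at interior dyadic points for every $a>0$. For the Haar function, no polynomial decay guarantees the order $(2^m/n)^{1/2}$.

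**Mathematics Subject Classification.** 60F05, 62E20, 62G08.

**Keywords and phrases:** Berry–Esseen bound, wavelet estimator, asymptotically negatively associated random variables, optimal rate.

## 1. Introduction

A Berry–Esseen bound measures the uniform distance between the distribution function of a standardized statistic and the normal one. For $n$ independent, identically distributed summands with three moments, its order is $n^{-1/2}$. Much work has gone into recovering this order under dependence. Tikhomirov [17] came within logarithmic factors for stationary, exponentially mixing sequences; Rio [14] reached it for bounded stationary uniformly mixing sequences; Jirak [5, 6] reached it for stationary functions of independent innovations; Williams and Hafouta [20] obtained $n^{-1/2+\epsilon}$ for non-stationary uniformly mixing sequences with fast polynomial decay.

We are concerned with the regression model
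$$Y_{ni}=g(t_{ni})+\varepsilon_i,\qquad 1\le i\le n,$$
in which $g$ is an unknown function on $[0,1]$ and the design points are deterministic. Let the intervals $A_i=[s_{i-1},s_i)$ partition $[0,1]$, with $t_{ni}\in A_i$. For a real scaling function $\varphi$, the estimator of Antoniadis *et al.* [1] is
$$\hat g_n(t)=\sum_{i=1}^nY_{ni}\int_{A_i}E_m(t,s)\,ds,$$
where $m=m(n)$ and
$$E_m(t,s)=2^mE_0(2^mt,2^ms),\qquad E_0(x,y)=\sum_{j\in\mathbb Z}\varphi(x-j)\varphi(y-j).$$
Each value $\hat g_n(t)$ uses about $N=n/2^m$ observations, so the natural target is $N^{-1/2}$.

The following notion is due to Zhang and Wang [23]. It covers both negatively associated (NA) and $\rho^*$-mixing sequences.

**Definition 1.1.** For disjoint index sets $S,T$, let $\rho^-(S,T)$ be the larger of $0$ and the supremum of
$$\operatorname{Corr}\big(f_1(\varepsilon_i,i\in S),\,f_2(\varepsilon_j,j\in T)\big)$$
over coordinatewise nondecreasing $f_1,f_2$. Put $\rho^-(r)=\sup\{\rho^-(S,T):\operatorname{dist}(S,T)\ge r\}$. The sequence is ANA if $\rho^-(r)\to0$.

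Zhang [22] proved a functional central limit theorem under this condition, and Wang and Zhang [19] a Berry–Esseen theorem for partial sums. For $\hat g_n$, Li *et al.* [8] and Ding and Li [2] treated linear processes with mixing innovations. The result closest to ours is Theorem 2.2 of Tang *et al.* [16]. For ANA errors and block lengths $q=o(p_n)$, it bounds the Kolmogorov distance by
$$C\Big[\zeta_{1n}^{\frac{2+\delta}{6+2\delta}}+\zeta_{2n}^{\frac{2+\delta}{6+2\delta}}+\zeta_{2n}^{\delta/2}+(u(q)+v(q))^{1/3}\Big],\tag{1.1}$$
where $\zeta_{1n}=q2^m/p_n$, $\zeta_{2n}=p_n/N$, and
$$u(r)=\sup_k\sum_{j:|j-k|\ge r}\operatorname{Cov}(\varepsilon_j,\varepsilon_k)^-,\qquad v(r)=\sum_{j\ge r}\rho^-(j).$$
Since $\zeta_{1n}\zeta_{2n}\ge2^m/N$, the order of (1.1) is never smaller than $(2^m/N)^{1/4}$.

Here we obtain the optimal order. With three moments and the twice differentiable scaling functions of [16], the bound is $O(N^{-1/2})$ once $u(r)+\rho^-(r)=O(r^{-a})$ for some $a>5/4$. The weights of the estimator are small on a long stretch near the edge of their support. Long gaps can be opened there at little cost in variance, and the nearly independent pieces between the gaps smooth the distribution. Our lower bounds show that this flatness of the weights governs the worst-case rate.

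Section 2 states the results, and Section 3 compares the rates with (1.1). Section 4 lists the lemmas and proves the theorems. The lemmas are proved in Appendix A.

## 2. Main results

Throughout, $c$ and $C$ are positive constants that may change from line to line, $\Phi$ is the standard normal distribution function, and $x^\pm=\max(\pm x,0)$. Put $N=n/2^m$ and
$$\Delta_n(t)=\sup_x\Big|P\Big(\frac{\hat g_n(t)-E\hat g_n(t)}{\sqrt{\operatorname{Var}\hat g_n(t)}}\le x\Big)-\Phi(x)\Big|.$$
We measure dependence by
$$\theta(r)=\rho^-(r)+\sup\Big\{-\operatorname{Cov}\Big(\sum_{i\in S}x_i\varepsilon_i,\sum_{j\in T}y_j\varepsilon_j\Big)\Big\}.$$
The supremum is over finite sets with $\operatorname{dist}(S,T)\ge r$ and nonnegative vectors $x,y$ of Euclidean norm at most one. Since $x_iy_j\le(x_i^2+y_j^2)/2$,
$$\theta(r)\le u(r)+\rho^-(r)\le u(r)+v(r).$$

Our assumptions are as follows.

**(B1)** The sequence $\{\varepsilon_i\}$ is ANA and centered, and $\sup_iE|\varepsilon_i|^{2+\delta}<\infty$ for some $\delta\in(0,1]$.

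**(B2)** $\operatorname{Var}(\sum x_i\varepsilon_i)\ge c\sum x_i^2$ for all finitely supported real $(x_i)$.

**(B3)** The function $\varphi$ vanishes outside an interval of length $R$, and $\inf_x\sum_j\varphi(x-j)^2>0$. Moreover $\varphi\in C^\kappa$ for some $\kappa\ge1/2$. This means that its derivative of order $\lceil\kappa\rceil-1$ is Hölder with exponent $\kappa-\lceil\kappa\rceil+1$.

**(B4)** $c/n\le s_i-s_{i-1}\le C/n$, $N\to\infty$, and $2^m\ge2R$ for large $n$.

**Remark 2.1.** The condition $2^m\ge2R$ excludes only finitely many resolution levels. All the other conditions follow from Assumptions (A1)–(A6) of [16], with $\kappa=2$ and with $\delta$ replaced by $\min(\delta,1)$. In particular, a spectral density bounded below gives (B2), and the identity $\sum_j\varphi(x-j)=1$ gives the lower bound in (B3). We assume neither stationarity nor summability of $\rho^-$, and nothing about $g$.

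**Theorem 2.2.** *Assume (B1)–(B4) and $\theta(r)=O(r^{-a})$, where $a>0$ and*
$$\frac1a+\frac1{2\kappa+1}<\frac1\delta .$$
*Then*
$$\sup_{0\le t\le1}\Delta_n(t)=O\big((2^m/n)^{\delta/2}\big).$$

The next bound needs no rate of decay.

**Theorem 2.3.** *Assume (B1)–(B4), and let $0<\gamma<1/2$. There is a constant $C$ such that, for all large $n$ and all integers $q\ge1$,*
$$\sup_{0\le t\le1}\Delta_n(t)\le C\big[(q2^m/n)^{\delta/2}+\theta(q)^\gamma\big].$$

To describe the exact exponent, let $K(y)=E_0(0,y)$, and let $\Omega$ be the smallest closed interval containing its support. Define
$$\Lambda_k=\min\Big\{\int_IK^2:\ I\subset\Omega\text{ dyadic},\ |I|=2^{-k}\Big\},\qquad \alpha_\varphi=\liminf_{k\to\infty}\frac{\log_2(1/\Lambda_k)}k .$$

**Theorem 2.4.** *Let $\varphi$ be an orthonormal scaling function for which $K$ takes both signs. Assume (B3) and (B4), let $m(n)$ be nondecreasing and unbounded, and let $t\in(0,1)$ be a dyadic rational. Then $2\kappa+1\le\alpha_\varphi<\infty$. For $a>0$ and $0<\delta\le1$, put*
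$$\beta_a=\frac{a\,\alpha_\varphi}{2(a+\alpha_\varphi)}.$$

*(i) If (B1) and (B2) hold and $\theta(r)=O(r^{-a})$, then $\Delta_n(t)=O(N^{-\beta})$ whenever $0<\beta\le\delta/2$ and $\beta<\beta_a$.*

*(ii) For each $\beta>\beta_a$ there are centered, uncorrelated errors of variance one, with bounded moments of every order and $\theta(r)=\rho^-(r)=O(r^{-a})$, such that $\limsup_nN^\beta\Delta_n(t)=\infty$.*

*(iii) There are independent errors of variance one satisfying (B1) such that $\limsup_nN^{\delta/2}\Delta_n(t)>0$.*

*Thus the worst-case exponent is exactly $\min(\delta/2,\beta_a)$.*

Smoothness of $\varphi$ cannot be dropped from Theorem 2.2.

**Theorem 2.5.** *Let $\varphi=1_{[0,1)}$. Assume (B4), and take $m(n)$ and $t$ as in Theorem 2.4. Then, for every $a>0$, statement (ii) of Theorem 2.4 holds with $a/(2a+1)$ in place of $\beta_a$.*

**Remark 2.6.** A compactly supported orthonormal scaling function with two bounded derivatives satisfies $\int K=1$ and $\int y^2K(y)\,dy=0$ [11, Sect. 2.6]. Its kernel therefore takes both signs.

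**Remark 2.7.** Take $1<a<\alpha_\varphi/(\alpha_\varphi-1)$ in Theorem 2.4(ii). The errors then have $u\equiv0$, $v(r)\to0$ and a constant spectral density, yet the order $N^{-1/2}$ fails. So the error assumptions of [16] alone do not yield that order.

Also, Theorem 2.3 fails for every $\gamma>1/2$. Optimizing over $q$ would give the exponent $a\gamma\delta/(\delta+2a\gamma)$, which exceeds $a/2>\beta_a$ for small $a$.

**Remark 2.8.** Sharpness refers to the whole class of errors above. We make no such claim for the subclasses of NA or strictly stationary errors. We also do not decide whether $\beta=\beta_a$ is allowed in Theorem 2.4(i).

## 3. Comparison of rates

Use the same $q$ in (1.1) and in Theorem 2.3, and take $\gamma>1/3$. Since $q/N=o(\zeta_{2n})$ and $\theta\le u+v$, the new bound is of smaller order than (1.1) for every admissible choice of block lengths. In addition, (1.1) tends to zero only if $2^m=o(\sqrt n)$, whereas our results allow $2^m=o(n)$.

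Table 1 lists the exponents $e$ in the bounds $n^{-e}$ when $\kappa=2$. Logarithmic factors in the bounds of [16] are ignored.

**Table 1.** Exponents of the Berry–Esseen bounds.

| Result and assumptions | $2^m\asymp n^{1/5}$ | $2^m\asymp n^{1/3}$ | $2^m\asymp n^{1/2}$ |
|---|---|---|---|
| [16], three moments, exponential decay | $9/80$ | $1/16$ | none |
| [16], limit as $\delta\to\infty$, exponential decay | $3/20$ | $1/12$ | none |
| Theorem 2.2, three moments, $a>5/4$ | $2/5$ | $1/3$ | $1/4$ |

## 4. Proofs of main results

Put $p=2+\delta$. We first consider a finite sequence $(\xi_i)$, with its own coefficients $\rho^-$ and $\theta$. Let $A,B\ge1$ and $a,a'>\delta$, and let $\rho_0(r)\to0$ be a fixed sequence. Suppose that:

**(H1)** $E\xi_i=0$, $E|\xi_i|^p\le A$, $\rho^-\le\rho_0$, and $\operatorname{Var}(\sum x_i\xi_i)\ge A^{-1}\sum x_i^2$ for all real $(x_i)$.

**(H2)** $\theta(r)\le A(r^{-a}+B^{-a'})$ for all $r\ge1$.

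Constants will not depend on $B$, on the length of the sequence, or on the weights. Set
$$\lambda=\min\{a/(a+1),\,a'\}>\delta/2 .$$

Given weights with $|b_i|\le1$, call $\mu(I)=\sum_{i\in I}b_i^2$ the *mass* of the index set $I$. A family $(Y_i)$ is *admissible* if each $Y_i$ is a centered, monotone function of $\xi_i$ with Lipschitz constant at most $|b_i|$. The direction of monotonicity may depend on $i$. An example is $X_i=b_i\xi_i$. We write $Y_I=\sum_{i\in I}Y_i$.

For $\alpha>1$, the flatness condition on the weights is:

**(T$_\alpha$)** $\sum b_i^2=B$, and for each $h\in[1,B]$ there is an interval of indices $J$ with
$$\mu(J)\ge h,\qquad \max_{i\in J}b_i^2\le A(h/B)^{1-1/\alpha}.$$

The first three lemmas assume (H1) and (H2), and hold for arbitrary weights with $|b_i|\le1$.

**Lemma 4.1.** *Let $(Y_i)$ be admissible and $\operatorname{dist}(S,T)\ge r$. Let $S_1,\dots,S_k$ be disjoint subsets of $S$, and $T_1,\dots,T_k$ disjoint subsets of $T$. If $F,G:\mathbb R^k\to\mathbb C$ are $1$-Lipschitz in each variable, then*
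$$\big|\operatorname{Cov}\big(F(Y_{S_1},\dots,Y_{S_k}),G(Y_{T_1},\dots,Y_{T_k})\big)\big|\le C_k\,\theta(r)\sqrt{\mu(S)\mu(T)} .$$

Covariances of complex variables are taken without conjugation. Write $\|F\|_*=\max_{0\le j\le2}\|F^{(j)}\|_\infty$.

**Lemma 4.2.** *Let $(Y_i)$ be admissible. Let $I$ lie to the left of $J$, with $\mu(I),\mu(J)\le L$ and $1\le L\le2B$. For $\tau>0$,*
$$|\operatorname{Cov}(F(\tau Y_I),G(\tau Y_J))|\le C\|F\|_*\|G\|_*\tau^2L^{1-\lambda},\qquad|\operatorname{Cov}(Y_I,Y_J)|\le CL^{1-\lambda}.$$

**Lemma 4.3.** *Let $X=\sum b_i\xi_i$, where $\sum b_i^2\le L$ and $1\le L\le B$. For $\tau>0$,*
$$\big|Ee^{\mathrm i\tau X}-e^{-\tau^2EX^2/2}\big|\le CL\tau^p .$$

For the estimator, put
$$Q_i=2^m(A_i-t),\qquad b_i=c_0N\int_{A_i}E_m(t,s)\,ds,\tag{4.1}$$
where $c_0$ is a sufficiently small constant. Then $\hat g_n(t)-E\hat g_n(t)$ is a positive multiple of $\sum b_i\varepsilon_i$.

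**Lemma 4.4.** *Assume (B3) and (B4). For large $n$, uniformly in $t$, the weights (4.1) satisfy $|b_i|\le1$, $B:=\sum b_i^2\asymp N$, and (T$_{2\kappa+1}$).*

**Lemma 4.5.** *In the setting of Theorem 2.4, we have $\Lambda_0>0$, $\Lambda_{k+1}\ge c\Lambda_k$ and $2\kappa+1\le\alpha_\varphi<\infty$. For dyadic $I\subset\Omega$ with $|I|\le1$,*
$$\sup_IK^2\le\frac C{|I|}\int_IK^2 .\tag{4.2}$$
*If also $N|I|\ge C$ and $n$ is large, then*
$$\mu(\{i:Q_i\subset I\})\ge cN\int_IK^2 .\tag{4.3}$$

**Lemma 4.6.** *Fix an integer $D\ge3$. For every unit vector $w\in\mathbb R^d$ and every sufficiently small $z>0$, there is a random vector $\varepsilon$ with mean zero and identity covariance such that*
$$\sup_x|P(w\cdot\varepsilon\le x)-\Phi(x)|\ge cz .$$
*Its density with respect to the standard Gaussian law lies in $[1/2,3/2]$. For disjoint $S,T$:*

*(a) $\rho^-(S,T)\le C(z/\sigma_0)^D$, where $\sigma_0^2=\sum_{i\notin S\cup T}w_i^2$;*

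*(b) $\rho^-(S,T)\le Cz$;*

*(c) $\rho^-(S,T)\le Cz^2$, provided that $\sum(w_i^+)^2$ and $\sum(w_i^-)^2$ are both at least $c_1>0$.*

*The constants and the range of $z$ depend only on $D$ and, in (c), on $c_1$.*

All the upper bounds come from the following result on weighted sums.

**Proposition 4.7.** *Assume (H1), (H2), $|b_i|\le1$ and (T$_\alpha$), with $1/a+1/\alpha<1/\delta$. Let $X=\sum b_i\xi_i$ and $\sigma^2=EX^2$. Then*
$$\sup_x|P(X\le\sigma x)-\Phi(x)|\le CB^{-\delta/2}.$$

*Proof.* We may assume that $B$ is large. By (H1) and Lemma A.1, $\sigma^2\asymp B$. Put $\omega=1-\delta/\alpha$, so that $a\omega>\delta$. Fix $\eta>0$ with
$$12\eta\le\delta\omega,\qquad2\eta\le\lambda-\delta/2,\qquad\min\{a(\omega-2\eta),a'\}\ge\delta+2\eta .\tag{4.4}$$
For $x>0$, write $\tau=x/\sigma$ and $f(x)=Ee^{\mathrm i\tau X}$. By Esseen's smoothing inequality [13], it suffices to prove
$$\int_0^{B^{\delta/2}}|f(x)-e^{-x^2/2}|\,\frac{dx}x\le CB^{-\delta/2}.\tag{4.5}$$

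*Step 1: the range $x\le B^\eta$.* Split the indices into two intervals $I,J$, each of mass at least $B/3$. Put $v_I=\tau^2EX_I^2$ and $v_J=\tau^2EX_J^2$. Both are at least $cx^2$. Lemma 4.2 gives
$$|f(x)-Ee^{\mathrm i\tau X_I}Ee^{\mathrm i\tau X_J}|+|x^2-v_I-v_J|\le Cx^2B^{-\lambda}.$$
Applying Lemma 4.3 to each factor, we get
$$|f(x)-e^{-x^2/2}|\le C\big(x^pe^{-cx^2}B^{-\delta/2}+x^{2p}B^{-\delta}+x^2B^{-\lambda}\big).$$
By (4.4), this range contributes at most $CB^{-\delta/2}$ to (4.5).

*Step 2: choice of gaps.* Now let $B^\eta\le x\le B^{\delta/2}$. Define
$$k=\lceil2/\eta\rceil,\quad \ell=\lceil4/(\delta\omega)\rceil,\quad C_0=2\ell+4k(\ell+1),\quad h=B^{1+\eta}x^{-2},\quad h'=B^{-2\eta}h .$$
Then $1\le C_0h\le B$, $\tau^2h\asymp B^\eta$ and $\tau^2h'\asymp B^{-\eta}$. By (T$_\alpha$), there is an interval $J$ of mass at least $C_0h$ on which
$$b_i^2\le\bar b^2:=A(C_0h/B)^{1-1/\alpha}.$$
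Moreover,
$$\tau^2\bar b^2\le CB^{\eta-1}x^{2/\alpha}\le CB^{\eta-\omega},\qquad h'/\bar b^2\ge cB^{\omega-2\eta}\ge1.\tag{4.6}$$

Proceeding from left to right in $J$, cut out $\ell+1$ *groups* alternating with $\ell$ *cores*. A core is an interval with mass in $[h,2h]$. A group consists of $2k$ consecutive intervals, each with mass in $[h',2h']$; the first, third, and so on are its $k$ *gaps*. This is possible because $\bar b^2\le h'$ and the total mass used is at most $C_0h$.

Each interval in a group has at least $r=\lceil h'/\bar b^2\rceil$ indices. By (H2), (4.4) and (4.6),
$$\theta(r)\le CB^{-\delta-2\eta}.\tag{4.7}$$

*Step 3: removal of gaps.* We use products of the kind introduced by Tikhomirov [17]; see also Götze and Hipp [4]. For $0\le j\le\ell$, let
$$P_j=\prod_G(1-e^{-\mathrm i\tau X_G}),$$
where $G$ runs over the gaps of group $j$. These gaps are at mutual distance at least $r$. The modulus of each factor is a $\tau$-Lipschitz function of $X_G$, is bounded by $2$, and has mean at most $CB^{-\eta/2}$. Separating the factors one at a time by Lemma 4.1 gives
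$$E|P_j|\le C(B^{-k\eta/2}+\theta(r))\le C(B^{-1}+\theta(r)).$$
Since $|P_j|\le2^k$,
$$\Big|f(x)-E\,e^{\mathrm i\tau X}\prod_{j=0}^\ell(1-P_j)\Big|\le C(B^{-1}+\theta(r)).\tag{4.8}$$
The expectation in (4.8) expands into at most $2^{k(\ell+1)}$ terms $\pm Ee^{\mathrm i\tau X_H}$. Each $H$ is obtained from the full index set by deleting gaps, at least one from every group.

*Step 4: factorization.* Fix such an $H$, and select one deleted gap in each group. Let $H_1,\dots,H_\ell$ be the parts of $H$ between successive selected gaps, and let $H_0$ be the rest. These sets are at mutual distance at least $r$, and $h\le\mu(H_j)\le C_0h$ for $j\ge1$. Lemma 4.1 yields
$$|Ee^{\mathrm i\tau X_H}|\le\prod_{j=1}^\ell|Ee^{\mathrm i\tau X_{H_j}}|+C\theta(r)\tau^2\sqrt{hB},$$
and $\tau^2\sqrt{hB}\le CB^{(\delta+\eta)/2}$.

Apply Lemma 4.3 to the weights $b_i1_{H_j}(i)/\bar b$, at frequency $\tau\bar b$, with
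$$L=C_0h/\bar b^2=A^{-1}B(C_0h/B)^{1/\alpha}\in[1,B].$$
Using (H1), (4.4) and (4.6), we obtain
$$|Ee^{\mathrm i\tau X_{H_j}}|\le e^{-cB^\eta}+CB^\eta(\tau\bar b)^\delta\le CB^{-\delta\omega/4}.$$
The product of these $\ell$ factors is at most $CB^{-1}$. Together with (4.7) and (4.8), this shows that $|f(x)|\le CB^{-\delta/2-\eta}$ on $[B^\eta,B^{\delta/2}]$. This proves (4.5). ∎

*Proof of Theorem 2.2.* Apply Proposition 4.7 and Lemma 4.4 with $\xi_i=\varepsilon_i$, $\alpha=2\kappa+1$ and $a'=a$. ∎

*Proof of Theorem 2.3.* Let $y=(q/N)^{\delta/2}+\theta(q)^\gamma$, which we may assume to be small. Put $q'=\lceil Ny^{2/\delta}\rceil\ge q$ and $B'=B/q'\asymp y^{-2/\delta}$.

Divide the indices into consecutive blocks $I_j$ of length $q'$, the last possibly shorter. Define
$$\nu_j^\pm=\Big(\sum_{i\in I_j}(b_i^\pm)^2\Big)^{1/2},\qquad\xi_j^\pm=\frac1{\nu_j^\pm}\sum_{i\in I_j}b_i^\pm\varepsilon_i .$$
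List these variables as $\xi_1^+,\xi_1^-,\xi_2^+,\dots$, omitting those with $\nu_j^\pm=0$, and give them the weights $\pm\nu_j^\pm/\sqrt{q'}$. The weighted sum is $\sum b_i\varepsilon_i/\sqrt{q'}$, and the total mass is $B'$.

The new variables are nonnegative unit combinations of disjoint sets of errors. Their mixing coefficient at distance $r\ge2$ is at most $\rho^-(\lfloor r/2\rfloor)$. Hence (B2) and Lemma A.1 give (H1), uniformly in $q'$. Their coefficient $\theta$ is bounded, and at distances $r\ge4$ it is at most
$$\theta(q')\le y^{1/\gamma}\le C(B')^{-\delta/(2\gamma)}.$$
So (H2) holds for any fixed $a$, with $a'=\delta/(2\gamma)>\delta$.

It remains to check (T$_{2\kappa+1}$). Let $1\le h\le B'/3$, and take the interval given by Lemma 4.4 for the mass $3q'h$. The blocks contained in it have new mass at least $3h-2\ge h$. Their new weights do not exceed the largest old weight in modulus. For $h>B'/3$, use all indices.

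Proposition 4.7, with $a$ large, now gives $\Delta_n(t)\le C(B')^{-\delta/2}\le Cy$. ∎

*Proof of Theorem 2.4.* The bounds on $\alpha_\varphi$ are in Lemma 4.5.

(i) Choose $\alpha\in(1,\alpha_\varphi)$ with $1/a+1/\alpha<1/(2\beta)$. Then $\Lambda_k\le C2^{-k\alpha}$ for all $k$. By Proposition 4.7, with $2\beta$ in place of $\delta$, it suffices to check (T$_\alpha$).

Given $h\in[1,B]$, put $y=h/(cN)$, with $c$ from (4.3). If $y>\Lambda_0$, then $h/B$ is bounded below and the full index set will do. Otherwise take the largest $k$ with $\Lambda_k\ge y$, and an interval $I$ attaining $\Lambda_k$. Then
$$\Lambda_k\le C\Lambda_{k+1}\le Cy,\qquad |I|\ge cy^{1/\alpha},\qquad N|I|\ge cN^{1-1/\alpha}.$$
By (4.3), the indices with $Q_i\subset I$ have mass at least $h$. By (4.2), their weights satisfy $b_i^2\le C\sup_IK^2\le Cy^{1-1/\alpha}$, as required.

(ii) Call $W_n=\{i:Q_i\cap\Omega\ne\emptyset\}$ the *window* of $n$. For large $n$ it contains all indices with $b_i\neq0$ and has at most $CN$ elements. Its first index tends to infinity. Put $w_i=b_i/\sqrt B$ for $i\in W_n$. Since $K$ is continuous and takes both signs, Lemma 4.6(c) applies with a fixed $c_1$.

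Choose $\alpha_\varphi<\alpha_1<\alpha_2$ with $a\alpha_2/(2a+2\alpha_2)<\beta$. For infinitely many $l=2^{-k}$ we have $\Lambda_k\ge l^{\alpha_1}$. Because $N(n)\to\infty$ and $N(n+1)\le2N(n)$, to each small such $l$ there corresponds an $n$ with $N\asymp l^{-1-\alpha_2/a}$. Pass to a subsequence whose windows are disjoint, and set
$$z=l^{\alpha_2/2}\asymp N^{-a\alpha_2/(2a+2\alpha_2)},\qquad\text{so that}\qquad z^2\asymp(lN)^{-a}.$$

On each selected window place the vector of Lemma 4.6, independently for different windows. Use independent standard normal errors elsewhere. The errors are centered and uncorrelated, with variance one and bounded moments of every order. Along the subsequence, $N^\beta\Delta_n(t)\ge cN^\beta z\to\infty$.

We now bound $\rho^-(r)$. First let $S,T$ be nonempty subsets of one window at distance at least $r$. Necessarily $r\le CN$. Let $C_1$ be a large constant.

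If $r\le C_1lN$, Lemma 4.6(c) gives $\rho^-(S,T)\le Cz^2\le Cr^{-a}$.

If $r>C_1lN$, consider the indices between a closest pair of points of $S$ and $T$. They lie outside $S\cup T$, and their cells $Q_i$ cover a dyadic subinterval of $\Omega$ of length $l$. Since $lN\to\infty$, (4.3) gives $\sigma_0^2\ge cl^{\alpha_1}$. For a sufficiently large fixed $D$, Lemma 4.6(a) yields
$$\rho^-(S,T)\le Cl^{(\alpha_2-\alpha_1)D/2}\le CN^{-a}\le Cr^{-a}.$$

Finally, such a bound survives independent concatenation, by the usual argument for maximal correlation [21]. Suppose $(U,V)$ and $(U',V')$ are independent pairs of vectors, each with coefficient $\rho^-$ at most $\rho$. Let $f_1(U,U')$ and $f_2(V,V')$ be nondecreasing. Their conditional means given $U'$ and $V'$ are nondecreasing too, so
$$\begin{aligned}\operatorname{Cov}(f_1,f_2)&\le\rho\sqrt{E\operatorname{Var}(f_1|U')\,E\operatorname{Var}(f_2|V')}+\rho\sqrt{\operatorname{Var}E(f_1|U')\operatorname{Var}E(f_2|V')}\\&\le\rho\sqrt{\operatorname{Var}f_1\operatorname{Var}f_2}.\end{aligned}$$
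Induction, and martingale convergence for infinite index sets, give $\rho^-(r)\le Cr^{-a}$ for the whole sequence.

(iii) Take any subsequence with disjoint windows. On each of them put
$$\varepsilon_i=(1-N^{-\delta/2})^{1/2}Z_i+\sqrt N(\Pi_i-\Pi_i'),$$
and elsewhere put $\varepsilon_i=Z_i$. Here the $Z_i$ are standard normal, $\Pi_i$ and $\Pi_i'$ are Poisson with mean $N^{-1-\delta/2}/2$, and all these variables are independent. Then $E\varepsilon_i^2=1$ and $E|\varepsilon_i|^p\le C$.

With $\psi(y)=\cos y-1+y^2/2\ge0$, the characteristic function of $W=\sum w_i\varepsilon_i$ is
$$f(x)=\exp\Big(-\frac{x^2}2+N^{-1-\delta/2}\sum_i\psi(x\sqrt Nw_i)\Big)\ge e^{-x^2/2}.$$
We have $|\sqrt Nw_i|\le C$ and $\sum w_i^4\ge c/N$, and $\psi(y)\ge cy^4$ on bounded sets. Thus $f(x)-e^{-x^2/2}\ge cN^{-\delta/2}$ on $[1,2]$. The function $e^{-y^2/2}$ has total variation $2$, so
$$2\Delta_n(t)\ge Ee^{-W^2/2}-Ee^{-Z_1^2/2}=\int(f(x)-e^{-x^2/2})\,d\Phi(x)\ge cN^{-\delta/2}.\qquad∎$$

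*Proof of Theorem 2.5.* Here $K=1_{[0,1)}$, $B\asymp N$ and $\Lambda_k=2^{-k}$, and (4.3) is immediate. Choose $1<\alpha_1<\alpha_2$ with $a\alpha_2/(2a+\alpha_2)<\beta$. Repeat the proof of Theorem 2.4(ii) with
$$N\asymp l^{-1-\alpha_2/(2a)},\qquad z=l^{\alpha_2/2}\asymp(lN)^{-a}\asymp N^{-a\alpha_2/(2a+\alpha_2)},$$
using part (b) of Lemma 4.6 in place of part (c). ∎

## Appendix A

**Lemma A.1** (Wang and Lu [18]; see also [23]). *Let $s\ge2$. Let $(U_i)$ be centered random variables with finite $s$-th moments and $\rho^-(r_0)\le\frac12(6s)^{-s/2}$. There is a constant $C$, depending only on $s$ and $r_0$, such that*
$$E\Big|\sum_{i\le n}U_i\Big|^s\le C\Big\{\sum_{i\le n}E|U_i|^s+\Big(\sum_{i\le n}EU_i^2\Big)^{s/2}\Big\}.$$

Under (H1), this applies with a uniform constant to centered monotone functions of the $\xi_i$: treat the increasing and the decreasing functions separately. In particular, $EY_I^2\le C\mu(I)$ for admissible families.

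*Proof of Lemma 4.1.* We use Newman's device of domination by linear functions [12], which Zhang [22] adapted to ANA variables. We may take $F$ and $G$ real. Put $U=\sum_S|b_i|\xi_i$ and $V=\sum_T|b_j|\xi_j$. Then $U\pm F$ and $V\pm G$ are nondecreasing in the $\xi_i$, with variances at most $C_k\mu(S)$ and $C_k\mu(T)$ respectively. Hence
$$\begin{aligned}2\operatorname{Cov}(F,G)&=\operatorname{Cov}(U+F,V+G)+\operatorname{Cov}(U-F,V-G)-2\operatorname{Cov}(U,V)\\&\le C_k\theta(r)\sqrt{\mu(S)\mu(T)}.\end{aligned}$$
The same holds with $-F$ in place of $F$. ∎

*Proof of Lemma 4.2.* Assume $\|F\|_*,\|G\|_*\le1$, and put $r=\lceil L^{1/(a+1)}\rceil$. Let $I_1$ consist of the last $r$ indices of $I$, $I_2$ of the preceding $r$, and $J_1$ of the first $r$ indices of $J$. If fewer are available, take all of them. Each of these sets has mass at most $r$.

Put $I_0=I\setminus I_1$ and $\tilde G=G-EG(\tau Y_J)$. By Taylor's formula, the first covariance equals
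$$E\,F(\tau Y_{I_0})\tilde G(\tau Y_J)+\tau E\,Y_{I_1}F'(\tau Y_{I_0})\tilde G(\tau Y_J)+O(\tau^2r).$$
The first term is $O(\tau^2\theta(r)L)$ by Lemma 4.1.

In the second term, replace $I_0$ by $I_0\setminus I_2$ and $J$ by $J\setminus J_1$. By the Cauchy–Schwarz inequality this costs $O(\tau^2r)$. Since $Y_{I_1}$ is centered, what remains is a covariance across distance at least $r$. It is $O(\tau^2\theta(r)\sqrt{rL})$ by Lemma 4.1.

By (H2), $r+\theta(r)L\le CL^{1-\lambda}$, which proves the first bound. For the second, take $F=G=\sin$, divide by $\tau^2$, and let $\tau\to0$. ∎

*Proof of Lemma 4.3.* We combine dyadic blocking with a truncation level that grows with the block. This strategy is familiar from moment inequalities for $\rho$-mixing sequences; see Shao [15].

For centered $Y$, put
$$\mathcal D(Y)=Ee^{\mathrm iY}-e^{-EY^2/2}=E\Psi(Y)-\Theta(EY^2),$$
where $\Psi(x)=e^{\mathrm ix}-1-\mathrm ix+x^2/2$ and $\Theta(v)=e^{-v/2}-1+v/2$. For real $x$ and $v\ge0$,
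$$|\Psi'(x)|\le2|x|^{1+\delta},\qquad|\Theta'(v)|\le v^{\delta/2}.\tag{A.1}$$

Fix $\nu$ with $1/2<\nu<\min(1,\lambda/\delta)$. Put $s=8/(2\nu-1)>8$ and $M_k=2^{\nu k}$. Let $X_i^{(k)}$ be the centered version of $(-M_k)\vee(X_i\wedge M_k)$. For each $k$ this is an admissible family.

The *blocks of level $k$* are the nonempty sets
$$\Big\{i:\ j2^k\le\sum_{l<i}b_l^2<(j+1)2^k\Big\},\qquad j\ge0.$$
Each has mass at most $2^{k+1}$, and there are at most $L+1$ of them. A block of level $k+1$ consists of one or two blocks of level $k$. At most $L2^{-k}$ of them consist of two.

Fix a block $I$ of level $k+1$. Write $M=M_k$, $z=\tau M$ and
$$e_k(I)=2^{-k}+M^p\sum_{i\in I}E\min(1,|X_i|/M)^s .$$
Note that $M_{k+1}\le2M$ and $M^p(2^k/M^2)^{s/2}\le2^{-k}$. For $J\subset I$ and $l\in\{k,k+1\}$, Lemma A.1 therefore gives
$$M^pE|X_J^{(l)}/M|^s\le Ce_k(I),\qquad E|X_J^{(l)}/M|^2\le C.\tag{A.2}$$

*Raising the truncation level.* Let $Y=X_I^{(k)}/M$, $Y'=X_I^{(k+1)}/M$, $D=Y'-Y$ and $Z=\max(|Y|,|Y'|)$. By (A.1) and (A.2),
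$$|\mathcal D(zY')-\mathcal D(zY)|\le Cz^pE\big[|D|(Z+Z^{1+\delta})\big].$$
For $1\le j\le2$, Young's inequality gives
$$|D|Z^j\le|D|^{s/(s-j)}+Z^s\le|D|+D^2+Z^s.$$
Before centering, the $i$-th summand of $D$ is a monotone function of $\xi_i$, bounded in modulus by $1_{\{|X_i|>M\}}$. So $E|D|+ED^2\le C\sum_{i\in I}P(|X_i|>M)$. With (A.2), this yields
$$|\mathcal D(\tau X_I^{(k+1)})-\mathcal D(\tau X_I^{(k)})|\le C\tau^pe_k(I).\tag{A.3}$$

*Joining two blocks.* Suppose $I$ consists of two blocks $I',I''$ of level $k$. Then $2^k\le L$. Put
$$U=X_{I'}^{(k)}/M,\qquad V=X_{I''}^{(k)}/M,\qquad\vartheta=2^{k(1-\lambda)}/M^2,$$
$$\Gamma=\operatorname{Cov}(e^{\mathrm izU},e^{\mathrm izV})+z^2\operatorname{Cov}(U,V).$$
With $v_0=z^2(EU^2+EV^2)$ and $v_1=z^2E(U+V)^2$, we have
$$\mathcal D(zU+zV)=\big[Ee^{\mathrm izU}Ee^{\mathrm izV}-e^{-v_0/2}\big]+\Gamma+\Theta(v_0)-\Theta(v_1).$$
The bracket is at most $|\mathcal D(zU)|+|\mathcal D(zV)|$ in modulus. By (A.1), (A.2) and Lemma 4.2, $|\Theta(v_0)-\Theta(v_1)|\le Cz^p\vartheta$.

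If $z\ge1$, Lemma 4.2 gives $|\Gamma|\le Cz^2\vartheta\le Cz^p\vartheta$. If $z<1$, set
$$F(x)=\frac{e^{\mathrm izx}-1-\mathrm izx}{z^2},\qquad G(x)=\frac{e^{\mathrm izx}-1}z,\qquad H(x)=\mathrm ix .$$
Then
$$\Gamma=z^3\big[\operatorname{Cov}(F(U),G(V))+\operatorname{Cov}(H(U),F(V))\big].$$
Multiply $F,G,H$ by a fixed smooth function with values in $[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. The resulting functions have $\|\cdot\|_*\le C$, so their covariances are $O(\vartheta)$ by Lemma 4.2.

Since $|F(x)|\le x^2$ and $|G(x)|,|H(x)|\le|x|$, the cutoff changes $F(x)G(y)$ and $H(x)F(y)$ by at most $|x|^s+|y|^s$. Integrate this bound against the joint law of $(U,V)$ and against the product of its marginals. We obtain
$$|\Gamma|\le Cz^3(\vartheta+E|U|^s+E|V|^s),$$
and $z^3\le z^p$. In both cases, therefore, (A.2) gives
$$|\mathcal D(\tau X_I^{(k)})|\le|\mathcal D(\tau X_{I'}^{(k)})|+|\mathcal D(\tau X_{I''}^{(k)})|+C\tau^p\big(2^{k(1-\lambda+\nu\delta)}+e_k(I)\big).\tag{A.4}$$

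*Summation.* For a block $I$ of level $0$, (A.1) and Lemma A.1 give $|\mathcal D(\tau X_I^{(0)})|\le C\tau^p$. For large $k$ there is only one block, and its truncated sum tends to $X$ in $L^2$. Adding (A.3) and (A.4) over all blocks and levels gives
$$|\mathcal D(\tau X)|\le C\tau^p\Big(L+L\sum_{k\ge0}2^{k(\nu\delta-\lambda)}+\sum_iE\sum_{k\ge0}M_k^p\min(1,|X_i|/M_k)^s\Big).$$
The first series converges because $\nu\delta<\lambda$. The last is at most $C|X_i|^p$, because $M_k$ grows geometrically and $s>p$. Finally, $\sum_iE|X_i|^p\le AL$. ∎

*Proof of Lemma 4.4.* Let $K_t(y)=E_0(2^mt,2^mt+y)$. Uniformly in $m$ and $t$, this function is bounded in $C^\kappa$, vanishes outside $[-R,R]$, and satisfies $K_t(0)\ge c$.

We have $|Q_i|\asymp1/N$ and $b_i=c_0N|Q_i|K_t(y_i)$ for some $y_i\in\overline{Q_i}$. Hence $|b_i|\le1$ for small $c_0$, and $B\le CN$. Since $2^m\ge2R$, the cells $Q_i$ cover $[-R,0]$ or $[0,R]$, up to endpoints. By symmetry, assume the former.

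The oscillation of $K_t$ on a cell is at most $CN^{-1/2}$. For $y\in[-R,0]$, let $J_y$ be the interval of indices whose cells meet $[-R,y]$. Then
$$\mathcal E(y):=\int_{-\infty}^yK_t^2\le C_2\,\frac{\mu(J_y)+1}N .\tag{A.5}$$
As $\mathcal E(0)\ge c$, we get $B\ge cN$ for large $n$.

Next we need a standard interpolation inequality. Take a polynomial $\chi$ with $\int_0^1\chi=1$ and $\int_0^1x^j\chi(x)\,dx=0$ for $1\le j<\lceil\kappa\rceil$. For every $v>0$, Taylor's formula and the Cauchy–Schwarz inequality give
$$|K_t(y)|\le\Big|\int_0^1K_t(y-vx)\chi(x)\,dx\Big|+Cv^\kappa\le C\big(\sqrt{\mathcal E(y)/v}+v^\kappa\big).$$
Optimizing over $v$ yields $K_t(y)^2\le C\mathcal E(y)^{2\kappa/(2\kappa+1)}$.

Let $h\in[1,B]$. If $2C_2h/N\ge\mathcal E(0)$, then $h\ge cB$ and the full index set will do. Otherwise choose $y$ with $\mathcal E(y)=2C_2h/N$. Then $\mu(J_y)\ge h$ by (A.5), and for $i\in J_y$,
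$$b_i^2\le C(h/N)^{2\kappa/(2\kappa+1)}+C/N\le C(h/B)^{1-1/(2\kappa+1)}.\qquad∎$$

*Proof of Lemma 4.5.* An integer shift of $\varphi$ does not change $E_0$. We may therefore assume that $\varphi$ is supported in $[0,L]$ and that
$$\varphi(x)=\sum_{j=0}^Lh_j\varphi(2x-j),\qquad h_0h_L\ne0.$$
We use the following theorem of Meyer [10] and Lemarié [7]; see also [3]. For a continuous, compactly supported orthonormal scaling function so normalized, the functions $\varphi(\cdot+j)$, $0\le j<L$, are linearly independent on $[0,1]$. Let $\mathcal V$ be their span on $[0,1]$.

We first check the known fact (compare [9]) that no nonzero element of $\mathcal V$ vanishes on either half of $[0,1]$. Put $P_0(z)=\sum h_{2j}z^j$ and $P_1(z)=\sum h_{2j+1}z^j$. Orthonormality implies that $L$ is odd and that
$$P_0(z)P_0(1/z)+P_1(z)P_1(1/z)=2.$$
As $P_0(0)\ne0$, these polynomials are coprime. Also $\deg P_1=(L-1)/2$.

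Suppose $\sum_{j=0}^{L-1}v_j\varphi(\cdot+j)$ vanishes on one half. The refinement equation and linear independence give $\sum_jv_jh_{k+2j}=0$ for $L$ values of $k$. These are $1-L\le k\le0$ for the left half and $2-L\le k\le1$ for the right half.

The polynomial $\sum_jh_{k+2j}z^j$ equals $z^lP_0$ if $k=-2l$, and $z^lP_1$ if $k=1-2l$. A linear relation among the $L$ equations thus reads $R_0P_0+R_1P_1=0$ with $\deg R_0\le\deg P_1$. By coprimality, $(R_0,R_1)$ is a constant multiple of $(P_1,-P_0)$. For the left half $R_1(0)=0$, and for the right half $\deg R_0<\deg P_1$. In both cases the multiple is zero. So the equations are independent, and $v=0$.

Since $\mathcal V$ is finite-dimensional, its supremum norm and its $L^2$ norms over $[0,1]$ and over either half are all equivalent. By the refinement equation, the restriction of $K$ to a dyadic interval of length at most one is a rescaled element of $\mathcal V$. This gives (4.2). It also shows that each half of such an interval carries a fixed positive fraction of the integral of $K^2$.

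Now $K=\sum_j\varphi(-j)\varphi(\cdot-j)$. The intervals $[j,j+L]$ with $\varphi(-j)\ne0$ all contain $0$, so their union is an interval. By linear independence and the preceding paragraph, $K$ vanishes identically on no dyadic subinterval of this union. Hence the union is $\Omega$, $\Lambda_0>0$, and $\Lambda_{k+1}\ge c\Lambda_k$. In particular, $\alpha_\varphi<\infty$. At distance $y$ from an endpoint of $\Omega$ we have $|K|\le Cy^\kappa$, so $\alpha_\varphi\ge2\kappa+1$.

For large $n$, the number $2^mt$ is an integer, so $K_t=K$, and the cells cover $\Omega$. The unit ball of $\mathcal V$ is equicontinuous. Hence $I$ has a subinterval of length $c|I|$ on which $K$ has constant sign and $|K|\ge\frac12\sup_I|K|$. If $N|I|$ is large, this subinterval contains at least $cN|I|$ cells. This proves (4.3). ∎

*Proof of Lemma 4.6.* Write $\mathbb E$ for expectation under the standard Gaussian law of $\mathbf x\in\mathbb R^d$. Put $W=w\cdot\mathbf x$ and $\phi=\Phi'$.

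Fix a four-dimensional subspace of $C_c^\infty(-1,1)$. It contains a function $\psi$ with $\|\psi^{(D)}\|_\infty=1/2$ such that $H(x)=\psi^{(D)}(x/z)$ satisfies
$$\mathbb E\,W^jH(W)=0,\qquad j=0,1,2.$$
Let $\varepsilon$ have density $1+H(W)$ with respect to the Gaussian law. Only the law of the component along $w$ is changed, and its first two moments are preserved. So $\varepsilon$ has mean zero and identity covariance.

The successive primitives of $H$ are $H_j(x)=z^j\psi^{(D-j)}(x/z)$, $j\le D$. They are supported in $[-z,z]$. By equivalence of norms on the fixed subspace, $\|H_j\|_\infty\asymp z^j$. Therefore
$$P(w\cdot\varepsilon\le x)-\Phi(x)=H_1(x)\phi(x)-\int_{-\infty}^xH_1\phi'$$
has supremum norm at least $cz-Cz^2$.

Let $Q$ be the supremum of $|\mathbb E[f_1f_2H(W)]|$ over nondecreasing $f_1(\mathbf x_S)$ and $f_2(\mathbf x_T)$ with $\mathbb Ef_1^2,\mathbb Ef_2^2\le1$. Constant functions are allowed. If $f_1,f_2$ are standardized under the Gaussian law, their variances under the new law are at least $1/2$. Their covariance under the new law is
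$$\mathbb E[f_1f_2H]-\mathbb E[f_1H]\,\mathbb E[f_2H]\le3Q/2.$$
Thus $\rho^-(S,T)\le3Q$. In estimating $Q$, truncation and mollification allow us to assume that $f_1,f_2$ are smooth and bounded, with bounded derivatives.

(a) Integrate out the coordinates outside $S\cup T$. For every real $y$, $D$ integrations by parts give
$$\Big|\int H(y+\sigma_0x)\phi(x)\,dx\Big|\le C\sigma_0^{-D}\|H_D\|_\infty\le C(z/\sigma_0)^D.$$

(b) Let $w_S$ denote $w$ with the coordinates outside $S$ set to zero, and suppose $|w_S|\ge c$. Normalizing $w_S^+$ or $w_S^-$ gives a nonnegative unit vector $e$, supported in $S$, with $|e\cdot w|\ge c/\sqrt2$. By monotonicity,
$$\mathbb E|\partial_ef_1|=\mathbb E\,\partial_ef_1=\mathbb E(e\cdot\mathbf x)f_1\le1.$$
So $f_1^*=(e\cdot\mathbf x)f_1-\partial_ef_1$ satisfies $\mathbb E|f_1^*|\le2$. Gaussian integration by parts gives
$$\mathbb E[f_1f_2H(W)]=(e\cdot w)^{-1}\mathbb E[f_1^*f_2H_1(W)]=O(z).\tag{A.6}$$
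One of $|w_S|^2,|w_T|^2,\sigma_0^2$ is at least $1/3$. Hence (b) follows from (A.6), its analogue for $T$, and (a).

(c) If $\sigma_0^2\ge c_1/3$, use (a). If $|w_S|^2$ and $|w_T|^2$ are both at least $c_1/3$, integrate by parts once more in (A.6), now in a direction supported in $T$. Since $f_1^*$ and $f_2^*$ are independent, $Q\le C\|H_2\|_\infty\le Cz^2$.

In the remaining case, after exchanging $S$ and $T$ if necessary, both $a_\pm=|w_S^\pm|$ are at least $\sqrt{c_1/3}$. Put $e_\pm=w_S^\pm/a_\pm$ and
$$e=\frac{a_+e_+-a_-e_-}{|w_S|},\qquad e'=\frac{a_-e_++a_+e_-}{|w_S|}.$$
These two vectors are orthonormal, and $C_3e'\pm e$ have nonnegative coordinates for some $C_3=C_3(c_1)$. Let
$$\bar f(x,y)=\mathbb E[f_1\mid e\cdot\mathbf x=x,\ e'\cdot\mathbf x=y].$$
Monotonicity gives $|\partial_x\bar f|\le C_3\partial_y\bar f$, and
$$\bar f(x',y-C_3)\le\bar f(x,y)\le\bar f(x',y+C_3)\qquad\text{if }|x-x'|\le1.\tag{A.7}$$

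The Gaussian measure of $[x-1,x+1]$ is at least $c\phi(x)$. Since $\mathbb Ef_1^2\le1$, this interval contains a point $x'$ with
$$\int\bar f(x',y)^2\phi(y)\,dy\le C/\phi(x).$$
By (A.7) and the Cauchy–Schwarz inequality,
$$\int(1+|y|)\,|\bar f(x,y)|\,\phi(y)\,dy\le C\phi(x)^{-1/2}.$$

Put $F(x)=\int\bar f(x,y)\phi(y)\,dy$. Then
$$|F'(x)|\le C_3\int\partial_y\bar f(x,y)\phi(y)\,dy=C_3\int y\bar f(x,y)\phi(y)\,dy.$$
It follows that $|(F\phi)'(x)|\le C(1+|x|)\phi(x)^{1/2}\le C$. For every real $y$, one integration by parts now gives
$$\big|\mathbb E\,f_1H(w_S\cdot\mathbf x+y)\big|=\Big|\int F(x)\phi(x)H(|w_S|x+y)\,dx\Big|\le C\|H_1\|_{L^1}\le Cz^2 .$$
Conditioning on the coordinates outside $S$ yields $Q\le Cz^2$. ∎
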